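# A classification of regularizers by the worst-case rate of primal-dual dynamics for strongly convex multi-block problems

Claude

*Autonomous unpublished manuscript*

***Abstract*— We apply the primal-dual gradient flow of the proximal augmented Lagrangian to a smooth strongly convex function plus several closed convex regularizers, each composed with an affine map. Assuming that a multiplier exists, we determine which regularizers make rank conditions unnecessary. The flow is semi-globally exponentially stable for all such smooth terms and affine maps if and only if the subdifferential of each regularizer is calm and has locally polyhedral values. Stability is always global if and only if, in addition, each regularizer has an affine domain on which it grows at most quadratically. Among norms only the polyhedral ones qualify, even if exponential convergence is required of the primal variable alone. For semialgebraic regularizers that fail the first criterion, the worst-case rate over bounded sets of initial conditions is $t^{-1/(Q-2)}$. We determine $Q$, up to a factor that does not accumulate over the blocks, by an interval-covering problem built from the individual regularizers. We compute it exactly for $\ell_p$ norms with rational $p$.**

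***Index Terms*— Primal-dual dynamics, error bounds, exponential stability, polyhedrality, proximal augmented Lagrangian, semialgebraic optimization.**

## I. Introduction

This paper concerns the multi-block problem

$$\underset{x\in\mathbb R^n}{\text{minimize}}\quad f(x)+\sum_{i=1}^r g_i(T_ix+b_i),\tag{1}$$

in which $f$ is smooth and strongly convex and each $g_i:\mathbb R^{m_i}\to\mathbb R\cup\{+\infty\}$ is closed, proper, and convex. The regularizers $g_i$ are usually a modeling choice, whereas $f$, $T_i$, and $b_i$ come from data. It is therefore useful to know what the regularizers alone guarantee about the speed of an algorithm.

Primal-dual gradient dynamics [1], [2] handle the blocks of (1) in parallel. When built on the Proximal Augmented Lagrangian (PAL), they are globally exponentially stable if the stacked matrix $T=[T_1^T\cdots T_r^T]^T$ has full row rank [3]; see also [4]. Overlapping blocks typically violate this condition, and without it global exponential stability can fail [5].

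Ozaslan and Jovanović [6] replaced the rank condition with a dual error bound, following the analysis of ADMM by Hong and Luo [7]. For slow enough dual dynamics they obtained exponential convergence after a finite time, and they gave a list of regularizers for which the error bound was asserted to hold for every $T$. With Patrinos, they later treated more general couplings and showed that a range condition is necessary for global exponential stability unless the nonsmooth blocks are restricted [8]. This leaves two questions. Which restrictions on the blocks are the right ones? How slow can the dynamics be without them?

We answer the first question for all closed convex regularizers (Theorem 3). Semi-global exponential stability holds for all data exactly when each $\partial g_i$ is calm and has locally polyhedral values. Global exponential stability has a similar characterization. If a regularizer has a subdifferential that is not locally polyhedral, a rank deficiency of one already produces trajectories that are slower than every exponential (Theorem 4). In particular, the list in [6] is too large, because it contains the group lasso.

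We address the second question for semialgebraic regularizers (Theorem 8). If all subdifferentials are locally polyhedral, the worst block alone sets the rate. Otherwise the blocks compound, and $k$ blocks that violate this condition rule out any guarantee better than $t^{-1/(2^{k+1}-2)}$. The main tool is a covering principle. Each block supplies intervals of exponents, and the longest interval that they cover jointly determines the worst-case growth exponent of the dual problem, up to a factor that does not accumulate over the blocks.

Earlier work supplies mainly sufficient conditions and upper estimates. Zhou and So [9] and Drusvyatskiy and Lewis [10] derive error bounds from calmness together with polyhedrality or strict complementarity. Our sufficiency proof is their argument applied to the dual. Recent results cover strictly complementary conic and composite programs [11] and the standard group lasso [12]. Exponents that double along a chain of constraints appear in Sturm's analysis of semidefinite systems [13]. Facial residual functions extend such bounds to other cones [14], with optimal exponents for $p$-cones [15], and [16] gives estimates in terms of degree and dimension. Our contributions are the exact classification and the two-sided covering principle for arbitrary semialgebraic blocks.

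Section II defines the dynamics and the notions of convergence. Section III contains the results, and Section IV discusses their scope. The longer proofs are in the Appendix.

## II. Problem formulation and background

Let $m=\sum_i m_i$ and $g(z)=\sum_i g_i(z_i)$, and let $b$ be the stacked vector of offsets.

*Assumption 1:* The function $f$ is $m_f$-strongly convex, $\nabla f$ is $L_f$-Lipschitz, and there is a pair $(x^\star,y^\star)$ with

$$\nabla f(x^\star)+T^Ty^\star=0,\qquad y^\star\in\partial g(z^\star),\qquad z^\star:=Tx^\star+b.$$

For fixed $g_1,\dots,g_r$, an *instance* is any choice of $(n,f,T,b)$ that satisfies Assumption 1. Its primal solution is unique, and its multipliers form the set

$$\mathcal Y^\star=\mathcal C\cap\mathcal A,\qquad \mathcal C:=\prod_i\mathcal C_i,\quad \mathcal C_i:=\partial g_i(z_i^\star),\quad \mathcal A:=y^\star+\ker T^T.$$

Fix $\mu>0$. In terms of the Moreau envelope $M_{\mu g}$ and the conjugate $g^*$, the PAL [3] is

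$$\begin{aligned}\mathcal L_\mu(x;y)&=f(x)+M_{\mu g}(Tx+b+\mu y)-\tfrac\mu2\|y\|^2\\&=f(x)+\max_w\left\{\langle w,Tx+b\rangle-g^*(w)-\tfrac\mu2\|w-y\|^2\right\}.\end{aligned}\tag{2}$$

It is $m_f$-strongly convex in $x$ and concave in $y$, and its gradient is Lipschitz. With $w$ denoting the maximizer in (2), the primal-dual dynamics are

$$\dot x=-\nabla_x\mathcal L_\mu=-\nabla f(x)-T^Tw,\qquad \dot y=\alpha\nabla_y\mathcal L_\mu=\alpha\mu(w-y).\tag{3}$$

All results hold for every fixed $\alpha>0$ and $\mu>0$.

We measure $u=(x,y)$ in the norm $\|u\|_\alpha^2=\|x\|^2+\|y\|^2/\alpha$. Let $D(u)$ be the distance from $u$ to the equilibrium set $\{x^\star\}\times\mathcal Y^\star$. The dynamics are *semi-globally exponentially stable* (SGES) if each bounded set of initial conditions has constants $M,\rho>0$ with

$$D(u(t))\le M\mathrm e^{-\rho t}D(u(0)),\qquad t\ge0.$$

They are *globally exponentially stable* (GES) if one pair $M,\rho$ works for all initial conditions. They *converge at rate* $t^{-\sigma}$ if each bounded set of initial conditions has a constant $M$ with $D(u(t))\le Mt^{-\sigma}$ for all $t>0$.

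The symbols $\lesssim$, $\gtrsim$, and $\asymp$ hide positive constants. These may depend on the instance, on $\alpha$ and $\mu$, and on any bounded set under consideration.

## III. Convergence of primal-dual dynamics without rank assumptions

### A. Growth of the dual function

For $z$ with $\partial g_i(z)\ne\emptyset$, the Fenchel–Young gap

$$\psi_{i,z}(v):=g_i(z)+g_i^*(v)-\langle z,v\rangle$$

is nonnegative and vanishes exactly on $\partial g_i(z)$. Hence

$$\Phi(y):=\operatorname{dist}^2(y,\mathcal A)+\sum_i\psi_{i,z_i^\star}(y_i)$$

vanishes exactly on $\mathcal Y^\star$. An instance has *growth of order* $Q\ge2$ if

$$\operatorname{dist}^Q(y,\mathcal Y^\star)\lesssim\Phi(y)\quad\text{on every bounded set.}\tag{4}$$

Let $d(y)=\min_x\mathcal L_\mu(x;y)$ be the dual function. The following lemma reduces our questions to geometry. Analogous relations between growth and rates are known for descent methods and fixed-point iterations [17], [18].

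*Lemma 1:* For every instance, the following hold.

1) Dynamics (3) are SGES if and only if (4) holds with $Q=2$. This is equivalent to the error bound $\operatorname{dist}(y,\mathcal Y^\star)\lesssim\|\nabla d(y)\|$ on bounded sets.
2) They are GES if and only if (4) holds with $Q=2$ and a single constant on all of $\mathbb R^m$.
3) For $Q>2$, they converge at rate $t^{-1/(Q-2)}$ if and only if (4) holds.

*Proof:* See Appendix A. ∎

Every geometric configuration comes from an instance. Given $z$ and an affine subspace $\mathcal A$ that contains a point $y^\star\in\partial g(z)$, set

$$T=\text{the orthogonal projector onto }(\mathcal A-y^\star)^\perp,\qquad b=z,\qquad f(x)=\tfrac12\|x-Ty^\star\|^2.\tag{5}$$

Then $x^\star=0$, $z^\star=z$, and $\mathcal Y^\star=\partial g(z)\cap\mathcal A$.

### B. Regularizers that guarantee exponential convergence

A closed convex set is *locally polyhedral* if it meets every polytope in a polytope or in the empty set. We consider three properties of a regularizer $g_i$. The first two are required at every $z$ with $\partial g_i(z)\neq\emptyset$.

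- **(P)** The set $\partial g_i(z)$ is locally polyhedral.
- **(C)** $\operatorname{dist}^2(v,\partial g_i(z))\lesssim\psi_{i,z}(v)$ on bounded sets, with constants that may depend on $z$.
- **(G)** The domain of $g_i$ is affine, and $g_i(z)\lesssim1+\|z\|^2$ on it.

Property (C) is the quadratic-growth form of calmness of $\partial g_i$ [10], [19], and it is the only form that we use.

The next fact belongs to the classical theory of polyhedral sets [20], [21]. We include a proof.

*Lemma 2:* If a closed convex set $\mathcal C$ is not locally polyhedral, there are $v\in\mathcal C$ and a unit vector $h$ such that $v+sh\notin\mathcal C$ for all $s>0$, while $\operatorname{dist}(v+sh,\mathcal C)=o(s)$ as $s\downarrow0$.

*Proof:* See Appendix B. ∎

**Theorem 3:** Let $g_1,\dots,g_r$ be closed, proper, and convex.

1) Dynamics (3) are SGES for every instance if and only if every $g_i$ satisfies (P) and (C).
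2) They are GES for every instance if and only if every $g_i$ satisfies (P), (C), and (G).

*Proof:* We use Lemma 1 throughout.

*Sufficiency in 1).* If $\mathcal C$ is locally polyhedral and meets $\mathcal A$, then Hoffman's bound [22], applied after intersecting $\mathcal C$ with a large box, gives

$$\operatorname{dist}(y,\mathcal C\cap\mathcal A)\lesssim\operatorname{dist}(y,\mathcal C)+\operatorname{dist}(y,\mathcal A)\tag{6}$$

on bounded sets. By (C), the right-hand side is $\lesssim\Phi(y)^{1/2}$.

*Necessity in 1).* Fix $i$ and any $z$ with $\partial g(z)\ne\emptyset$. Use (5) with $\mathcal A=\{y:y_j=y_j^\star\text{ for }j\ne i\}$. On this subspace, (4) with $Q=2$ is exactly (C) at $z_i$.

If $\partial g_i(z_i)$ is not locally polyhedral, neither is $\mathcal C=\partial g(z)$. Take $v,h$ from Lemma 2 and use (5) with $\mathcal A=v+\mathbb Rh$. Then $\mathcal Y^\star\subset v-\mathbb R_+h$. The projection $y_s$ of $v+sh$ onto $\mathcal C$ satisfies $\Phi(y_s)=o(s^2)$ and $\operatorname{dist}(y_s,\mathcal Y^\star)\ge s-o(s)$. Thus (4) fails for $Q=2$.

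*Necessity in 2).* The first construction above now gives $\psi_{i,z}\ge\kappa^{-1}\operatorname{dist}^2(\cdot,\partial g_i(z))$ globally, for some $\kappa>0$. Taking conjugates yields

$$g_i(z+h)-g_i(z)\le\sup_{v\in\partial g_i(z)}\langle v,h\rangle+\tfrac\kappa4\|h\|^2 .$$

Let $\mathcal V$ be the subspace parallel to the affine hull of $\operatorname{dom}g_i$, and take $z$ in the relative interior of the domain. Then $\partial g_i(z)=\mathcal C^0+\mathcal V^\perp$ with $\mathcal C^0\subset\mathcal V$ nonempty and compact. The right-hand side is therefore $O(1+\|h\|^2)$ on $\mathcal V$, which proves (G). Properties (P) and (C) follow from 1).

*Sufficiency in 2).* Under (G), the decomposition $\partial g_i(z)=\mathcal C^0+\mathcal V^\perp$ holds at every point of the domain. By (P), $\mathcal C^0$ is a polytope. Hence $\mathcal C$ is a polyhedron and (6) holds globally. Moreover,

$$\psi_{i,z}(v)=\sup_{h\in\mathcal V}\{\langle v,h\rangle-g_i(z+h)+g_i(z)\}$$

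depends only on the projection of $v$ onto $\mathcal V$. By (G), it grows at least quadratically as that projection tends to infinity. So (C), and with it (4), holds globally. ∎

*Remark 1:* A finite convex function satisfies (C) if, at each $z$,
$$g_i(z+h)\le g_i(z)+g_i'(z;h)+O(\|h\|^2)\quad\text{as }h\to0.$$
Indeed, choosing $h$ along $v$ minus its projection onto $\partial g_i(z)$ gives $\psi_{i,z}(v)\ge s\operatorname{dist}(v,\partial g_i(z))-\kappa s^2$ for all small $s\geq0$. Thus maxima of finitely many convex functions with Lipschitz gradients give GES for every instance. The indicator of a half-space always gives SGES, but it violates (G).

A failure of (P) is also visible on individual trajectories.

**Theorem 4:** Suppose that some $g_i$ violates (P). Then there are an instance with quadratic $f$ and $\operatorname{rank}T=m-1$, and a nonempty open set of initial conditions, for which

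$$\mathrm e^{\rho t}D(u(t))\to\infty\quad\text{for every }\rho>0.$$

If all $g_i$ are positively homogeneous, one can take $b=0$, and on these trajectories $\|x(t)-x^\star\|$ is not $O(\mathrm e^{-\rho t})$ for any $\rho>0$.

*Proof:* See Appendix C. ∎

The subdifferential of a norm at zero is its dual unit ball, so norms obey a dichotomy. If all the norms are polyhedral, every instance is GES. Otherwise, even the primal variable can fail to converge exponentially.

*Remark 2:* Consider $g=\|\cdot\|_2$ on $\mathbb R^2$, $T=[1\;\,0]^T$, $b=0$, and $f(x)=(x-1)^2/2$. Here $\mathcal Y^\star=\{(1,0)\}$ and $\Phi(\cos s,\sin s)\asymp s^4$, so the dual error bound fails. The group lasso case of [6, Lemma 1] is therefore incorrect, and by Theorem 4 so is that case of [6, Corollary 6]. The implication in [6] from the error bound to exponential convergence is unaffected. So are results for the standard group lasso, in which $T=I$.

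### C. Worst-case rates for semialgebraic regularizers

From now on each $g_i$ has a semialgebraic epigraph. We use three exponents, whose existence and finiteness are shown in Appendix D.

- $Q$ is the least number $\ge2$ such that every instance has growth of order $Q$.
- $q$ is the least number $\ge2$ such that $\operatorname{dist}^q(v,\partial g_i(z))\lesssim\psi_{i,z}(v)$ on bounded sets, for all $i$ and all $z$ with $\partial g_i(z)\ne\emptyset$.
- $\omega$ is the least number $\ge1$ such that $\operatorname{dist}^\omega(v,\mathcal S\cap\mathcal B)\lesssim\operatorname{dist}(v,\mathcal B)$ on bounded subsets of $\mathcal S$, whenever $\mathcal S=\partial g_i(z)$ and $\mathcal B$ is an affine subspace spanned by points of $\mathcal S$.

By Lemma 1, if $Q>2$ then $t^{-1/(Q-2)}$ is the best power rate valid for all instances. Each of $q$ and $\omega$ is a maximum of single-block quantities. We now describe how the blocks interact.

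An *arc* in a closed convex set $\mathcal S\subset\mathbb R^{m_i}$ is a continuous semialgebraic map $c:[0,\varepsilon)\to\mathcal S$. Near zero it has a convergent Puiseux expansion $c(s)=v_0+\sum_{e>0}v_es^e$, whose exponents are multiples of some $1/N$. For $a>0$, the set

$$\mathcal A_a(c):=v_0+\operatorname{span}\{v_e:0<e<a\}$$

is the smallest affine subspace within distance $O(s^a)$ of $c(s)$.

*Definition 1:* The exponent $a>0$ is *obstructed* for $c$ in $\mathcal S$ if some affine function $\lambda$ satisfies

$$\lambda\le0\ \text{ on }\ \mathcal S\cap\mathcal A_a(c),\qquad \lambda(c(s))/s^a\to+\infty\ \text{ as }s\downarrow0.$$

Let $\mathcal O(c)$ be the set of obstructed exponents. The *covering ratio* of $g_1,\dots,g_r$ is

$$\Lambda:=\sup\left\{a'/a\;:\;0<a\le a',\ \ (a,a']\subset\mathcal O(c_1)\cup\dots\cup\mathcal O(c_r)\right\},$$

where $c_i$ ranges over arcs in subdifferentials of $g_i$. We write $\beta_i$ for the covering ratio of $g_i$ alone.

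At an obstructed exponent, a block turns a residual of size $s^a$ into a much larger violation of a linear inequality. The matrix $T$ can pass this violation to another block, which amplifies it again.

For example, the arc $(s,s^2)$ in $\{y_2\ge y_1^2\}$ has $\mathcal O(c)=(1,2]$. The arc $(s,s^2,s^4,s^6)$ in $\{y_2\ge y_1^2,\ y_2y_4\ge y_3^2,\ y_4\ge0\}$ has $\mathcal O(c)=(1,2]\cup(4,6]$. The first arc, reparametrized as $(s^2,s^4)$, fills the gap $(2,4]$. Blocks can thus interleave, which is why we use coverings.

*Lemma 5 (One block):* Let $\mathcal S\subset\mathbb R^{m_i}$ be closed, convex, and semialgebraic.

1) Each $\mathcal O(c)$ is a union of at most $m_i-1$ intervals $(e,e']$ whose endpoints are positive exponents of $c$. Replacing $s$ by $s^\tau$, for rational $\tau>0$, turns $\mathcal O(c)$ into $\tau\mathcal O(c)$.
2) If $\mathcal S$ is locally polyhedral, then $\mathcal O(c)=\emptyset$ for every arc. Otherwise, $(1,2]\subset\mathcal O(c)$ for some arc.

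*Proof:* See Appendix E. ∎

*Lemma 6 (Upper estimate):* Suppose that $\Lambda<\infty$. If an affine subspace $\mathcal A$ meets $\mathcal C=\partial g(z)$, then
$$\operatorname{dist}^{\omega\Lambda}(y,\mathcal C\cap\mathcal A)\lesssim\operatorname{dist}(y,\mathcal A)$$
on bounded subsets of $\mathcal C$.

*Proof:* See Appendix F. ∎

*Lemma 7 (Lower estimate):* Let $0<a<a'$ and $(a,a']\subset\bigcup_i\mathcal O(c_i)$, where $c_i$ is an arc in $\mathcal C_i=\partial g_i(z_i)$. Then there are an affine subspace $\mathcal A$ meeting $\mathcal C=\prod_i\mathcal C_i$, a bounded sequence $y^l\in\mathcal C$, and $\varepsilon_l\downarrow0$ such that

$$\operatorname{dist}(y^l,\mathcal A)\lesssim\varepsilon_l,\qquad\operatorname{dist}(y^l,\mathcal C\cap\mathcal A)\gtrsim\varepsilon_l^{a/a'}.$$

*Proof:* See Appendix G. ∎

**Theorem 8:** For closed, proper, convex, semialgebraic $g_1,\dots,g_r$,

$$\max(q,2\Lambda)\le Q\le q\,\omega\,\Lambda,\qquad\prod_i\beta_i\le\Lambda\le\prod_i\beta_i^{\,m_i-1}.\tag{7}$$

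Here $\beta_i=1$ if $g_i$ satisfies (P), and $2\le\beta_i<\infty$ otherwise. If all $g_i$ are positively homogeneous, then also $Q\le2\omega\Lambda$.

In particular, let $k$ be the number of blocks that violate (P). Exactly one of the following holds.

1) $k=0$ and $q=2$. Every instance is SGES.
2) $k=0$ and $q>2$. Then $Q=q$, so the worst single block sets the rate.
3) $k\ge1$. Then $Q\ge2^{k+1}$. For regularizers drawn from a fixed finite list, $\log Q=\Theta(k)$ uniformly in $r$.

*Proof:* The first necessity construction in Theorem 3 gives $Q\ge q$. Next, realize the subspace of Lemma 7 by (5). Then $\Phi(y^l)\lesssim\varepsilon_l^2$, and (4) forces $Q\ge2a'/a$. Hence $Q\ge2\Lambda$. This shows that $\Lambda$ is finite and, when applied to one block, that each $\beta_i$ is finite. The other assertions about $\beta_i$ follow from Lemma 5.

For the upper bound, it suffices to consider bounded $y$ with $\Phi(y)\le1$. Let $\bar y$ be the projection of $y$ onto $\mathcal C$. Both $\|y-\bar y\|$ and $\operatorname{dist}(\bar y,\mathcal A)$ are $\lesssim\Phi(y)^{1/q}$. Lemma 6 then gives $\operatorname{dist}(y,\mathcal Y^\star)\lesssim\Phi(y)^{1/(q\omega\Lambda)}$.

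If $g$ is positively homogeneous, $g^*$ is the indicator of $\partial g(0)$. Hence $\mathcal Y^\star=\partial g(0)\cap\mathcal A'$, where $\mathcal A'=\{y\in\mathcal A:\langle z^\star,y\rangle=g(z^\star)\}$. When $\Phi(y)\le1$, we have $y\in\partial g(0)$ and $\operatorname{dist}(y,\mathcal A')\lesssim\Phi(y)^{1/2}$. Lemma 6 gives $Q\le2\omega\Lambda$.

By Lemma 5, one interval from each block can be dilated so that the intervals lie end to end. Thus $\Lambda\ge\prod_i\beta_i$. Conversely, $\mathcal O(c_i)$ has measure at most $(m_i-1)\log\beta_i$ with respect to $\mathrm da/a$, which gives the last inequality in (7). Finally, if $k=0$, then $\Lambda=1$, and $\omega=1$ by (6). The three cases follow. ∎

**Corollary 9:** Let $g_i$ be the $\ell_{p_i}$ norm on $\mathbb R^{m_i}$, with $m_i\ge2$ and rational $p_i\in(1,\infty)$. Then

$$Q=2\prod_{i=1}^r\max\left(2,\frac{p_i}{p_i-1}\right).$$

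*Proof:* See Appendix H. ∎

*Remark 3:* A closed convex set $\mathcal S$ is *amenable* if each face $\mathcal F$ satisfies $\operatorname{dist}(v,\mathcal F)\lesssim\operatorname{dist}(v,\operatorname{aff}\mathcal F)$ on bounded subsets of $\mathcal S$. Spectrahedra are amenable [14], [23].

If all subdifferentials are amenable, then $\omega=1$. Indeed, let $\mathcal F$ be the smallest face containing $\mathcal S\cap\mathcal B$. A subspace $\mathcal B$ spanned by points of $\mathcal S$ lies in $\operatorname{aff}\mathcal F$ and meets the relative interior of $\mathcal F$. Bound (6) holds whenever the subspace meets the relative interior of the set [24], so it applies to $\mathcal F$ and $\mathcal B$. Consequently, the exact formula $Q=2\Lambda$ holds for every mixture of polyhedral, Euclidean, and nuclear norms.

## IV. Concluding remarks

For smooth strongly convex $f$, properties (P) and (C) characterize the regularizers for which PAL dynamics are SGES whenever a multiplier exists. Adding (G) characterizes GES. For semialgebraic regularizers, the two ways of losing exponential convergence behave differently. A lack of calmness alone costs no more than it does in the worst block, whereas curved subdifferentials make the growth exponent increase geometrically with their number.

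These are worst-case statements. Under (C), an instance with a multiplier in the relative interior of $\mathcal C$ is still SGES, because (6) holds for it. The rates in Theorem 8 concern the primal-dual distance, uniformly over bounded sets of initial conditions. For general semialgebraic regularizers, (7) leaves a gap of at most $q\omega/2$ in $Q$.

## Appendix

### A. Proof of Lemma 1

*The dual gap.* Let $d^\star=\max d$, $\Delta=d^\star-d$, and $\varphi(w)=f^*(-T^Tw)+g^*(w)-\langle b,w\rangle$. The expression in (2) is strongly convex in $x$ and strongly concave in $w$, so the minimum and maximum can be exchanged. This gives

$$\Delta(y)=\min_w\left\{\varphi(w)-\varphi(y^\star)+\tfrac\mu2\|w-y\|^2\right\}.$$

The difference $\varphi(w)-\varphi(y^\star)$ equals $\sum_i\psi_{i,z_i^\star}(w_i)$ plus the Bregman divergence of $f^*$ between $-T^Tw$ and $-T^Ty^\star$. That divergence lies between $\|T^T(w-y^\star)\|^2/(2L_f)$ and $\|T^T(w-y^\star)\|^2/(2m_f)$. Therefore, globally,

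$$\Delta(y)\asymp\min_w\{\Phi(w)+\|w-y\|^2\}.\tag{8}$$

In particular, $\Delta\lesssim\Phi$. The minimizer in (8) lies within $\operatorname{dist}(y,\mathcal Y^\star)$ of $y$. By the triangle inequality, (4) is thus equivalent to the same bound with $\Delta$ in place of $\Phi$. This is also true of the global version for $Q=2$.

Since $\Delta$ is convex with a $\mu$-Lipschitz gradient,
$$\|\nabla d\|^2/(2\mu)\le\Delta\le\|\nabla d\|\operatorname{dist}(\cdot,\mathcal Y^\star).$$
This proves the equivalence with the error bound.

*A Lyapunov function.* Write (3) as $\dot u=-G(u)$, and define

$$E:=\|G(u)\|_\alpha^2,\qquad W:=d^\star-\mathcal L_\mu+E/m_f.$$

Combining a saddle function with its squared gradient is an idea of Brayton and Moser [25].

Strong convexity in $x$ and concavity in $y$ give $\langle G(u)-G(u'),u-u'\rangle_\alpha\ge m_f\|x-x'\|^2$. Hence the distance to each equilibrium is nonincreasing. Comparing $u(t+\tau)$ with $u(t)$ and letting $\tau\to0$ gives $\dot E\le-2m_f\|\dot x\|^2$ almost everywhere. Also, $\frac{\mathrm d}{\mathrm dt}\mathcal L_\mu=-\|\dot x\|^2+\|\dot y\|^2/\alpha$ and $\mathcal L_\mu-d\le E/(2m_f)$. Thus

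$$\dot W\le-E,\qquad W\ge\Delta(y)+E/(2m_f).\tag{9}$$

Let $x(y)$ minimize $\mathcal L_\mu(\cdot\,;y)$. Then $\|x-x(y)\|^2\le E/m_f^2$. Since $\mathcal L_\mu(x^\star;y)\le d^\star$, we also have $\|x(y)-x^\star\|^2\le2\Delta(y)/m_f$. Hence $\|x-x^\star\|^2\lesssim W$.

For any $y'$, concavity gives $d(y')\le\mathcal L_\mu(x;y')\le\mathcal L_\mu(x;y)+\langle\nabla_y\mathcal L_\mu,y'-y\rangle$, so

$$W\le\Delta(y')+\sqrt{E/\alpha}\,\|y-y'\|+E/m_f.\tag{10}$$

Take $y'$ to be the nearest point of $\mathcal Y^\star$. Since $G$ is Lipschitz, $\sqrt E\lesssim D$. We obtain, with global constants,

$$W\lesssim\sqrt E\,D\lesssim D^2,\qquad-\dot W\gtrsim W^2/D^2.\tag{11}$$

It follows that $W\to0$ on every trajectory. Trajectories are bounded and $W$ vanishes only at equilibria, so $D\to0$ as well.

*From growth to rates.* Under (4), $D^Q\lesssim W$ on bounded sets, and (11) gives $-\dot W\gtrsim W^{2-2/Q}$. For $Q=2$, the function $W\asymp D^2$ decays exponentially. The constants are global if (4) is global. For $Q>2$, integration gives $W\lesssim t^{-Q/(Q-2)}$, and hence $D\lesssim t^{-1/(Q-2)}$.

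*From rates to growth.* Given $y\notin\mathcal Y^\star$, start at $u(0)=(x(y),y)$, which is bounded when $y$ is. There $E=\alpha\|\nabla d(y)\|^2$, so $W(0)\lesssim\Delta(y)$. By (9) and the Cauchy–Schwarz inequality,

$$D_0:=D(u(0))\le D(u(t))+\sqrt{tW(0)}.$$

Each of the assumed rates gives $D(u(t))\le D_0/2$ at some time $t\lesssim D_0^{2-Q}$. Hence $D_0^Q\lesssim\Delta(y)$, with a global constant in the GES case. ∎

### B. Proof of Lemma 2

Let $F(v)=\mathbb R_+(\mathcal C-v)$ be the cone of feasible directions at $v$. Any unit vector in $\overline{F(v)}\setminus F(v)$ has the required properties. It therefore suffices to show that $\mathcal C\subset\mathbb R^m$ is locally polyhedral when all these cones are closed. We use induction on $m$, the case $m=1$ being clear.

Fix $v\in\mathcal C$ and put $\mathcal K=F(v)$. The feasible cone of $\mathcal K$ at $p\in\mathcal K$ is $\mathcal K+\mathbb Rp$. It equals $F(v+\varepsilon p)$ for small $\varepsilon>0$, so it is closed. The feasible cone of an intersection of two convex sets is the intersection of their feasible cones. By induction, $\mathcal K$ meets each facet of $[-1,1]^m$ in a polytope or in the empty set. Thus $\mathcal K$ is generated by finitely many feasible directions.

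By Carathéodory's theorem, short vectors in $\mathcal K$ are nonnegative combinations of these generators with small coefficients. Hence $\mathcal C$ agrees with the polyhedron $v+\mathcal K$ near $v$. By compactness, the intersection of $\mathcal C$ with any polytope has finitely many extreme points. ∎

### C. Proof of Theorem 4

Choose $z$ so that $\mathcal C=\partial g(z)$ is not locally polyhedral. For positively homogeneous $g$ we can take $z=0$, because every other subdifferential is the intersection of $\partial g(0)$ with a hyperplane. Take $v,h$ from Lemma 2, and use (5) with $y^\star=v$ and $\mathcal A=v+\mathbb Rh$. Put $\xi=\langle y-v,h\rangle$. Since $\xi\le0$ on $\mathcal Y^\star$, we have $\xi\le\operatorname{dist}(y,\mathcal Y^\star)$.

Suppose that $\xi>0$, and let $y'=v+\xi h$. By (8) and (9),

$$\Delta(y')\lesssim\operatorname{dist}^2(y',\mathcal C)=o(\xi^2),\qquad\|y-y'\|^2=\operatorname{dist}^2(y,\mathcal A)\lesssim W.$$

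Then (10) and Young's inequality give $E\ge\kappa W-\epsilon(\xi)\xi^2$, where $\kappa>0$ and $0\le\epsilon(\xi)\to0$ as $\xi\downarrow0$.

Set $\chi=W/\xi^2$ and $\chi_0=\kappa/(8\alpha)$. Since $|\dot\xi|\le\sqrt{\alpha E}$, whenever $\chi\le\chi_0$ we have

$$\dot\chi\le-\frac E{\xi^2}+\frac{2\chi\sqrt{\alpha E}}{\xi}\le-\frac E{2\xi^2}+2\alpha\chi^2\le-\frac\kappa4\chi+\epsilon(\xi).\tag{12}$$

In addition, (9) gives

$$|\dot\xi|\le\sqrt{2\alpha m_f\chi}\;\xi.\tag{13}$$

Choose an open $\|\cdot\|_\alpha$-ball around the equilibrium $(0,v)$ in which $\epsilon(\xi)\le\kappa\chi_0/8$ for $\xi>0$. This ball is forward invariant. By (12) and (13), so is its open subset $\{\xi>0,\ \chi<\chi_0\}$. The subset is nonempty, because $W\lesssim\Delta(y')=o(\xi^2)$ at $(x(y'),y')$.

On every trajectory in this subset, $D\to0$ implies $\xi\to0$. Then (12) gives $\chi\to0$, and (13) gives $\dot\xi/\xi\to0$. Hence $\mathrm e^{\rho t}\xi(t)\to\infty$ for every $\rho>0$, which proves the first claim.

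In the homogeneous case, the maximizer $w$ in (2) belongs to $\operatorname{dom}g^*=\mathcal C$. By (3) and (5),

$$\Phi(w)=\|T(w-v)\|^2=\|x+\dot x\|^2,\qquad w-y=\dot y/(\alpha\mu).$$

Now (8), and (10) with $y'=y$, give $W\lesssim\|x\|^2+E$. Therefore $\dot W\le-\kappa'W+\|x\|^2$ for some $\kappa'>0$. If $x$ tended to $x^\star=0$ exponentially, then $W$, $E$, and $\dot\xi$ would decay exponentially. So would $\xi$, since $\xi\to0$. This contradicts the previous paragraph. ∎

### D. Existence of the exponents

We use quantifier elimination, semialgebraic choice, and Puiseux expansions [26]. Let $F_p$ be a semialgebraic family of lower semicontinuous functions with values in $[0,\infty]$ and nonempty zero sets $\mathcal Z_p$. For $R,s>0$, define

$$H_{p,R}(s)=\min\big(1,\ \inf\{F_p(y):\|y\|\le R,\ \operatorname{dist}(y,\mathcal Z_p)\ge s\}\big).$$

This quantity is positive by compactness, and it is semialgebraic in $(p,R,s)$. Hence $H_{p,R}(s)\asymp s^{e(p,R)}$ as $s\downarrow0$, with $e(p,R)\ge0$.

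The graphs of these functions lie in plane algebraic curves of bounded degree. By the Newton polygon, $e(p,R)$ takes only finitely many rational values. For $e>0$, the bound $\operatorname{dist}^e(\cdot,\mathcal Z_p)\lesssim F_p$ holds on the ball of radius $R$ exactly when $e\ge e(p,R)$.

Apply this to three families: the functions $\Phi$, the functions $\psi_{i,z}$, and $\operatorname{dist}(\cdot,\mathcal B)$ plus the indicator of $\mathcal S$. This shows that $Q$, $q$, and $\omega$ exist and are finite. The function $\Phi$ depends only on $(z^\star,\mathcal A)$, so $f$ need not be semialgebraic.

If $e(p,R)>0$, a semialgebraic choice of minimizers gives an arc that satisfies

$$\operatorname{dist}(c(s),\mathcal Z_p)\ge s,\qquad F_p(c(s))\asymp s^{e(p,R)}.\tag{14}$$

### E. Proof of Lemma 5

1) Constant arcs have no obstructed exponents. For any other arc, let $e_1<\dots<e_l$ be the exponents $e>0$ for which $v_e\notin\operatorname{span}\{v_{e'}:0<e'<e\}$. Then $l\le m_i$.

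A function $\lambda$ as in Definition 1 vanishes at $v_0$, so the leading exponent of $\lambda(c(s))$ is one of the $e_j$. The second requirement in the definition says that this exponent is less than $a$ and that its coefficient is positive. Both this requirement and $\mathcal A_a(c)$ are unchanged as $a$ ranges over $(e_j,e_{j+1}]$.

No $a\le e_1$ is obstructed. Neither is any $a>e_l$, since then $c(s)\in\mathcal S\cap\mathcal A_a(c)$ for small $s$. The dilation rule follows directly from the definition.

2) If $\mathcal S$ is locally polyhedral, (6) gives $\operatorname{dist}(c(s),\mathcal S\cap\mathcal A_a(c))=O(s^a)$. This excludes an obstruction.

Otherwise, take $v,h$ from Lemma 2 and a point $p$ in the relative interior of $\mathcal S$. The direction $h+\eta(p-v)$ is feasible at $v$ for every $\eta>0$, but $h$ is not. Hence the section of $\mathcal S$ by $v+\operatorname{span}\{h,p-v\}$ is two-dimensional and is not a polyhedron.

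The boundary of this section consists of finitely many points and analytic curves, not all of them straight. It therefore has an analytic point of nonzero curvature. The tangent line there meets $\mathcal S$ only at that point. Parametrize the boundary by the tangential coordinate, and take this coordinate as $\lambda$. For $1<a\le2$, the subspace $\mathcal A_a(c)$ is the tangent line, so $a$ is obstructed. ∎

### F. Proof of Lemma 6

By (14), it suffices to prove the following. If an arc $c=(c_1,\dots,c_r)$ in $\mathcal C$ satisfies

$$\operatorname{dist}(c(s),\mathcal C\cap\mathcal A)\ge s,\qquad\operatorname{dist}(c(s),\mathcal A)\asymp s^{a'},\tag{15}$$

then $a'\le\omega\Lambda$. We may assume that $a'>\omega$, and we show that $(\omega,a']\subset\bigcup_i\mathcal O(c_i)$. Suppose, to the contrary, that some $a\in(\omega,a']$ is obstructed for none of the $c_i$.

Expand $c(s)=v_0+\sum_e v_es^e$ with a common denominator $N$. Introduce a variable $\theta_e$ for each multiple $e$ of $1/N$ in $(0,a)$, and set

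$$\pi(\theta)=v_0+\sum_{0<e<a}\theta_ev_e,\qquad\theta(s)=(s^e)_{0<e<a}.$$

Then $c(s)=\pi(\theta(s))+O(s^a)$. By (15), $\pi$ takes values in $\mathcal A$. Its $i$th block $\pi_i$ maps onto $\mathcal A_a(c_i)$. The sets $\mathcal K_i=\pi_i^{-1}(\mathcal C_i)$ are closed and convex, and they contain $0$.

*Step 1: Every nonzero outer normal $\nu$ to $\mathcal K_i$ at $0$ satisfies $\langle\nu,\theta(s)\rangle<0$ for small $s>0$.*

The set $\mathcal K_i$ contains the kernel of the linear part of $\pi_i$, so $\nu$ is orthogonal to that kernel. Hence $\langle\nu,\theta\rangle=\lambda(\pi_i(\theta))$ for an affine function $\lambda$, and $\lambda\le0$ on $\mathcal C_i\cap\mathcal A_a(c_i)$. Moreover,
$$\lambda(c_i(s))=\langle\nu,\theta(s)\rangle+O(s^a).$$
The first term is a nonzero combination of powers of $s$ with exponents less than $a$. Its leading coefficient is negative, since otherwise $a$ would be obstructed for $c_i$.

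*Step 2: The sets $\mathcal K_i$ have a common interior point.*

By Step 1, no $\mathcal K_i$ has two opposite nonzero normals at $0$, so each has nonempty interior. Suppose that the interiors have no common point. Separating $\prod_i\mathcal K_i$ from the diagonal subspace gives outer normals $\nu_i$ at $0$, not all zero, with $\sum_i\nu_i=0$. Pairing this sum with $\theta(s)$ contradicts Step 1.

*Step 3: Conclusion.*

Let all $\mathcal K_i$ contain the closed ball with center $\bar\theta$ and radius $\varrho>0$. For any $\theta$, put $\delta=\max_i\operatorname{dist}(\theta,\mathcal K_i)$. By convexity, $(\varrho\theta+\delta\bar\theta)/(\varrho+\delta)$ lies in every $\mathcal K_i$. Thus $\operatorname{dist}(\theta,\bigcap_i\mathcal K_i)\lesssim\delta$ on bounded sets.

By Step 2, the subspace $\mathcal A_a(c_i)$ is spanned by points of $\mathcal C_i$. The surjectivity of $\pi_i$ and the definition of $\omega$ give

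$$\operatorname{dist}(\theta(s),\mathcal K_i)\lesssim s^a+\operatorname{dist}\big(c_i(s),\mathcal C_i\cap\mathcal A_a(c_i)\big)\lesssim s^{a/\omega}.$$

Since $\pi(\bigcap_i\mathcal K_i)\subset\mathcal C\cap\mathcal A$, we obtain $\operatorname{dist}(c(s),\mathcal C\cap\mathcal A)\lesssim s^{a/\omega}=o(s)$. This contradicts (15). ∎

### G. Proof of Lemma 7

Enlarging $(a,a']$ only strengthens the conclusion, so we may take it to be a connected component of $\bigcup_i\mathcal O(c_i)$. After the substitution $s\mapsto s^N$, all exponents of $c=(c_1,\dots,c_r)$ are integers. By Lemma 5, $a$ and $a'$ are then positive integers. We first construct a polytope and then replace it by an affine subspace.

*Step 1: A polytope.* Put $\pi(\theta)=v_0+\sum_{j=1}^{a'-1}\theta_jv_j$. With $\theta_0:=1$ and $0<\eta<1$, define

$$\Theta=\{\theta:0\le\theta_j\le\eta\,\theta_{j-1}\text{ for }1\le j<a'\},\qquad\mathcal P=\pi(\Theta).$$

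For $s\le\eta$, the point $(s^j)_j$ belongs to $\Theta$. Hence $\operatorname{dist}(c(s),\mathcal P)=O(s^{a'})$.

Each integer $e\in(a,a']$ is obstructed for some block $i(e)$. Let $\lambda_e$ be the corresponding affine function, viewed as a function on $\mathbb R^m$. The leading term of $\lambda_e(c(s))$ has a positive coefficient and an exponent $j(e)\in\{1,\dots,e-1\}$. Fix $\eta$ so small that, for all these $e$,

$$\lambda_e(\pi(\theta))\gtrsim\theta_{j(e)}\quad\text{on }\Theta.\tag{16}$$

We claim that $\theta\in\Theta$ and $\pi(\theta)\in\mathcal C$ imply $\theta_j=0$ for all $j\ge a$. Otherwise, let $e-1\ge a$ be the largest index with $\theta_{e-1}>0$, and put $i=i(e)$. Then $\pi_i(\theta)\in\mathcal C_i\cap\mathcal A_e(c_i)$, so $\lambda_e(\pi(\theta))\le0$. But $j(e)\le e-1$ forces $\theta_{j(e)}>0$, which contradicts (16).

By the claim, each block $y_i$ of a point $y\in\mathcal C\cap\mathcal P$ lies in $\mathcal A_{a+1}(c_i)$. Thus $\lambda:=\lambda_{a+1}$ satisfies

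$$\lambda\le0\ \text{ on }\mathcal C\cap\mathcal P,\qquad\lambda(c(s))\gtrsim s^a.\tag{17}$$

*Step 2: An affine subspace.* Write $\mathcal P=\{y:\ell_j(y)\le0\text{ for all }j\}$ with finitely many affine functions $\ell_j$. Let $V(\varepsilon)$ be the maximum of $\lambda$ over the compact set $\mathcal C\cap\{\ell_j\le\varepsilon\text{ for all }j\}$. Testing with $c(s)$, where $s$ is a small multiple of $\varepsilon^{1/a'}$, gives $V(\varepsilon)\gtrsim\varepsilon^{a/a'}$ for small $\varepsilon$.

Choose $\varepsilon_l\downarrow0$ and maximizers $y^l$ that converge to a point $\bar y$ and share the active set $J=\{j:\ell_j(y^l)=\varepsilon_l\}$. Since $\bar y\in\mathcal C\cap\mathcal P$, (17) gives $V(\varepsilon_l)\to0$. Define

$$\mathcal A=\{y:\ell_j(y)=0\text{ for }j\in J\}.$$

Then $\bar y\in\mathcal C\cap\mathcal A$ and $\operatorname{dist}(y^l,\mathcal A)\lesssim\varepsilon_l$.

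Removing inactive constraints from a convex program preserves optimality. Hence $y^l$ maximizes $\lambda$ over $\mathcal C\cap\{\ell_j\le\varepsilon_l\text{ for }j\in J\}$, a set that contains $\mathcal C\cap\mathcal A$. Letting $l\to\infty$ shows that $\lambda\le0$ on $\mathcal C\cap\mathcal A$. Therefore

$$\operatorname{dist}(y^l,\mathcal C\cap\mathcal A)\gtrsim\lambda(y^l)=V(\varepsilon_l)\gtrsim\varepsilon_l^{a/a'}.\qquad∎$$

### H. Proof of Corollary 9

Fix a block, and put $p'=p_i/(p_i-1)$ and $\beta=\max(2,p')$. The only subdifferential of $g_i$ that is not a singleton is the $\ell_{p'}$ unit ball $\mathcal S$, which is strictly convex. An affine subspace spanned by points of $\mathcal S$ is either a point or meets the interior of $\mathcal S$. In both cases (6) holds, so $\omega=1$ and $Q=2\Lambda$.

Let $a$ be obstructed for an arc $c$ in $\mathcal S$ with $\|c(s)-c(0)\|\asymp s^{e_1}$. Then $a>e_1$. The subspace $\mathcal A_a(c)$ misses the interior of $\mathcal S$, since otherwise (6) would exclude the obstruction. It therefore lies in a hyperplane $\mathcal H$ that supports $\mathcal S$ at $c(0)$.

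For $v,v'\in\mathcal S$, the uniform convexity of $\ell_{p'}$ [27] gives
$$1-\|(v+v')/2\|_{p'}\gtrsim\|v-v'\|^\beta.$$
Consequently, $s^a\gtrsim\operatorname{dist}(c(s),\mathcal H)\gtrsim s^{\beta e_1}$, and $\mathcal O(c)\subset(e_1,\beta e_1]$. Each block thus covers measure at most $\log\beta$ with respect to $\mathrm da/a$. Hence $\Lambda$ is at most the product in the statement.

Conversely, $\beta_i\ge2$ by Lemma 5. The arc $((1-s^{p'})^{1/p'},s,0,\dots,0)$ has $(1,p']\subset\mathcal O(c)$, so $\beta_i\ge p'$ as well. The lower bound on $\Lambda$ in (7) completes the proof. ∎
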